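# A Wronskian Formula for Every Eigenvalue of the Gaussian Kernel on Connected Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a hypersphere, the eigenvalues of the Gaussian kernel are modified Bessel functions. We obtain the corresponding formula for the kernel $\exp(t\operatorname{tr}(\Lambda x'y))$ on the Stiefel manifold $V_{d,p}$, for all $1\le p<d$, all positive definite $\Lambda$ and all $t>0$. The square of every eigenvalue is an explicit constant times the Wronskian of $p$ power series in one variable, whose coefficients satisfy one scalar recurrence of order $p$. The recurrences that occur are characterized exactly, by a higher-order analogue of the algebraic condition that defines the Lamé polynomials. As a consequence, we obtain a formula for each weight in the limiting null distribution of the Edelmann–Richards test of uniformity on these manifolds.

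## 1 Introduction

Orthonormal frames arise as data in astronomy, medicine and robotics. Their sample space is the Stiefel manifold $V_{d,p}=\{x\in\mathbb R^{d\times p}:x'x=I_p\}$. Edelmann and Richards [4] recently constructed omnibus goodness-of-fit tests on $V_{d,p}$. Their test of uniformity is governed by the case $t=2$ of the operator
$$
(K_tf)(x)=\int_{V_{d,p}}\exp\big(t\operatorname{tr}(\Lambda x'y)\big)f(y)\,d\eta(y),
$$
where $\eta$ is the uniform distribution and $\Lambda$ is positive definite. For $p=1$, the Funk–Hecke theorem shows that the eigenvalues are Bessel functions, and this gives the limiting null distribution [4, 6]. The case $p>1$ is posed as an open problem in [4, Section 9].

The theory of Stiefel harmonics [7] decomposes $K_t$ into finite blocks, one for each irreducible representation of the rotation group; see also [16]. For $p>1$, these blocks are matrices of unbounded size. Their entries are integrals over the group, of the type studied by Herz [10] and Gross and Kunze [8]. Even the largest eigenvalue is a hypergeometric function of real matrix argument. Its complex analogue is a determinant [9]. In the real case, Bonzom, Chapuy and Dołęga [1] found a Pfaffian formula when the eigenvalues of the argument have even multiplicities. We know of no published formula for the general eigenvalue.

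In this article, we evaluate every eigenvalue for $p<d$, that is, on every connected Stiefel manifold. This range includes $SO(d)\simeq V_{d,d-1}$. Whatever the size of its block, each eigenvalue is the square root of an explicitly normalized $p\times p$ Wronskian (Theorem 2.1). The Wronskian involves finitely many parameters that do not depend on $t$, and we determine exactly which parameter values occur (Theorem 2.2).

Several ideas come from integrable systems. Moser and Veselov [13] showed that $\operatorname{tr}(\Lambda x'y)$ is the Lagrangian of an integrable discretization of the rigid body. The commuting operators $B_k$ below are quantum versions of Manakov's integrals for that body. They are of the kind constructed by Nazarov and Olshanski [15], and we do not claim their commutativity as new. Our recurrence is a Baxter equation, in the spirit of Chervov and Talalaev [3]. Theorem 2.2 is modeled on the descriptions of spectra by differential operators in [5, 14]. The central new step is Proposition 5.5, a differential identity that links the Gaussian kernel to averages of random reflections.

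Section 2 states the main results, Section 3 treats special cases, and Section 4 gives the asymptotic distribution of the test statistic. The proofs are in Section 5, and Section 6 discusses what remains open.

**Notation.** We write $M'$ for the transpose, $v^*$ for the conjugate transpose, $e_1,\dots,e_d$ for the standard basis and $(a)_k$ for the rising factorial. The $k$th elementary symmetric function of a vector, or of the eigenvalues of a matrix, is $\sigma_k$. A change of variables allows us to take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. We identify $V_{d,p}$ with $SO(d)/H$, where $H=SO(d-p)$ acts on the last $d-p$ coordinates.

A *weight* $\kappa$ is a partition with at most $r=\lfloor d/2\rfloor$ parts, padded with zeros when necessary. We denote by $(\pi,U_\kappa)$ the irreducible unitary representation of $SO(d)$ with highest weight $\kappa$. Put $d_\kappa=2\dim U_\kappa$ if $d$ is even and $\kappa_r>0$, and $d_\kappa=\dim U_\kappa$ otherwise.

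## 2 The eigenvalues of the Gaussian kernel

For a partition $\kappa$ with at most $\lfloor N/2\rfloor$ parts, let
$$
c_N^\kappa(\nu)=\nu^{N-2\lfloor N/2\rfloor}\prod_{j=1}^{\lfloor N/2\rfloor}\Big(\nu^2-\big(\kappa_j+\tfrac N2-j\big)^2\Big).
$$
Let $F_{jl}$ denote the action of $e_je_l'-e_le_j'\in\mathfrak{so}(d)$ in a representation. For $I\subseteq\{1,\dots,d\}$ with $|I|=N$, define the Capelli element
$$
C_I(\nu)=\frac1{N!}\sum_{\tau,\tau'}\operatorname{sgn}\tau\,\operatorname{sgn}\tau'\prod_{j=1}^N\Big((\nu+\alpha_j)\delta_{\tau(j)\tau'(j)}-F_{\tau(j)\tau'(j)}\Big).
$$
Here $\tau,\tau'$ run over the orderings of $I$, the factors are multiplied from left to right, and
$$(\alpha_1,\dots,\alpha_N)=(1-\tfrac N2,\,2-\tfrac N2,\dots,\tfrac N2-1,\,0).$$
We use the following theorem of Itoh [12] and Wachi [17]: *$C_I(\nu)$ acts as the scalar $c_N^\kappa(\nu)$ on the irreducible representation of $SO(I)$ with highest weight $\kappa$. For even $N$, the sign of the last entry of the highest weight is immaterial.*

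For $s\in\mathbb R^d$ and $0\le k\le d$, set
$$
B_k(\nu)=\sum_{|I|=k}\Big(\prod_{j\in I}s_j\Big)C_{I^c}(\nu). \tag{2.1}
$$
These operators are Hermitian for real $\nu$. For the Stiefel manifold we take
$$
s=(\lambda_1^2,\dots,\lambda_p^2,0,\dots,0). \tag{2.2}
$$
Then the $B_k$ commute with $H$ and vanish for $k>p$.

Suppose that $v\in U_\kappa$ is a nonzero $H$-fixed vector with $B_k(\nu)v=\beta_k(\nu)v$ for all $k$ and $\nu$. By the branching rule, $\kappa$ has at most $p$ parts. Also, $\beta_0=c_d^\kappa$ and $\beta_p=(\det\Lambda)^2c^0_{d-p}$. Consider the recurrence
$$
\sum_{k=0}^p(-1)^k\beta_k\big(m+\tfrac{d-k}2\big)\,a_{m+p-k}=0,\qquad m=0,1,2,\dots \tag{2.3}
$$
The coefficient of $a_m$ never vanishes, and that of $a_{m+p}$ is nonzero for $m\ge\kappa_1$. Hence there are unique solutions $a^{(1)},\dots,a^{(p)}$ with $a^{(i)}_{\kappa_1+j-1}=\delta_{ij}$ for $1\le i,j\le p$. Define
$$
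y_i(z)=\sum_{m=0}^\infty a_m^{(i)}\frac{z^m}{m!},\qquad W_\beta(z)=\det\Big[\frac{d^{j-1}y_i}{dz^{j-1}}\Big]_{i,j=1}^p.
$$
Since $\deg\beta_k\le d-k$, these functions are entire. Finally, put
$$
\gamma_\kappa=\frac{\big(\frac{d-p}2\big)_{\kappa_1}}{\big(\frac d2\big)_{\kappa_1}}\prod_{j=1}^p\frac{(\kappa_1+j-1)!\,(d-j-1)!}{(\kappa_1-\kappa_j+j-1)!\,(\kappa_1+\kappa_j+d-j-1)!}.
$$

**Theorem 2.1.** *The operators $B_k(\nu)$ commute for every $s\in\mathbb R^d$. Let $1\le p<d$, let $\Lambda$ be positive definite, and let $s$ be given by (2.2). If $v\in U_\kappa$ is an $H$-fixed joint eigenvector with eigenvalues $\beta=(\beta_k)$, then for every $t>0$ the operator $K_t$ multiplies each function $gH\mapsto v_1^*\pi(g)v$, $v_1\in U_\kappa$, by the positive number*
$$
q_\beta(t)=(\det\Lambda)^{\kappa_1}\sqrt{\gamma_\kappa\,W_\beta(t^2)}. \tag{2.4}
$$

The possible $\beta$ can be described without representations. A *Lamé system of type $(\kappa,s)$* is a list of complex polynomials $\beta_0,\dots,\beta_d$ with the following two properties.

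- **(L.1)** We have $\beta_0=c_d^\kappa$. Each $\beta_k(\nu)$ is $\sigma_k(s)\nu^{d-k}$ plus a linear combination of $\nu^{d-k-2},\nu^{d-k-4},\dots$.
- **(L.2)** The recurrence
$$
\sum_{k=0}^d(-1)^k\beta_k\big(n-\tfrac k2\big)b_{n-k}=0,\qquad n\in\tfrac d2+\mathbb Z, \tag{2.5}
$$
has $d-1$ linearly independent solutions that vanish for all sufficiently negative $n$.

Condition (L.2) says that the differential operator $\sum_k(-z)^k\beta_k(z\frac d{dz}+\frac k2)$ annihilates $d-1$ independent series in $z^{d/2}\mathbb C((z))$. It is equivalent to a rank condition on the finite matrix (5.12) below.

**Theorem 2.2.** *Let $d\ge2$. For every weight $\kappa$ and every $s\in\mathbb R^d$, the joint eigenvalues of $B_0,\dots,B_d$ on $U_\kappa$ are exactly the Lamé systems of type $(\kappa,s)$. For $s$ outside a proper algebraic subset, there are $\dim U_\kappa$ such systems. For arbitrary $s$, the dimension $m(\beta)$ of the eigenspace of $\beta$ is the number of systems that converge to $\beta$ when $s$ is approached from outside that subset.*

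In particular, all Lamé systems with real $s$ have real coefficients. For $s$ as in (2.2), let $\mathcal L_\kappa(\Lambda)$ be the set of Lamé systems of type $(\kappa,s)$ with $\beta_p=(\det\Lambda)^2c^0_{d-p}$.

**Corollary 2.3.** *Let $1\le p<d$, let $\Lambda$ be positive definite, and let $t>0$. The eigenvalues of $K_t$, counted with multiplicity, are the numbers $q_\beta(t)$ for all weights $\kappa$ and all $\beta\in\mathcal L_\kappa(\Lambda)$, each repeated $d_\kappa m(\beta)$ times.*

## 3 Special cases

### 3.1 The hypersphere

Let $p=1$ and $\kappa=(k)$. Then $\gamma_\kappa=k!\,4^{-k}(d/2)_k^{-2}$, and (2.3) has order one. By the classical formula for the square of a Bessel function,
$$
W_\beta(z)=\frac{z^k}{k!}\,{}_1F_2\big(k+\tfrac{d-1}2;\,k+\tfrac d2,\,2k+d-1;\,\lambda^2z\big)=\frac{z^k}{k!}\,{}_0F_1\big(k+\tfrac d2;\tfrac14\lambda^2z\big)^2.
$$
Thus $q_\beta(2)=\Gamma(d/2)\lambda^{1-d/2}I_{k+d/2-1}(2\lambda)$, as in [4, Theorem 5.1].

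### 3.2 The constant eigenfunction

For $\kappa=0$ we have $\beta_k=\sigma_k(s)c^0_{d-k}$ and $\gamma_0=1$. In this case, (2.4) evaluates the matrix Fisher normalizing constant ${}_0F_1(\frac d2;\frac14t^2\Lambda^2)$.

### 3.3 The manifold $V_{3,2}$

This is the manifold of the comet data in [4]. Write $\kappa=(k)$, $\sigma_1=\lambda_1^2+\lambda_2^2$ and $\sigma_2=\lambda_1^2\lambda_2^2$. There is one unknown, the number $h$ in $\beta_1(\nu)=\sigma_1\nu^2-h$. Condition (L.2) becomes $P_k(h)=0$, where $P_{-k-2}=0$, $P_{-k-1}=1$ and
$$
P_j=(h-\sigma_1j^2)P_{j-1}+\sigma_2(j-\tfrac12)^2(k+j)(k-j+1)P_{j-2},\qquad -k\le j\le k.
$$
For $\Lambda=\lambda I_2$, the roots are $h=\lambda^2(k(k+1)-j^2)$ with $|j|\le k$. For any $\Lambda$, each of the $2k+1$ roots gives an eigenvalue of multiplicity $2k+1$, namely
$$
q_\beta(t)=(\lambda_1\lambda_2)^k\sqrt{\frac{W_\beta(t^2)}{(2k+1)\,(2k+1)!}}.
$$
Here $W_\beta$ is computed from the recurrence
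$$
(m+\tfrac32)(m+1-k)(m+k+2)\,a_{m+2}=\big(\sigma_1(m+1)^2-h\big)a_{m+1}-\sigma_2(m+\tfrac12)\,a_m.
$$

As a check, take $k=1$ and $h=\lambda_2^2$. The formula gives
$$q_\beta(t)^2=\tfrac19\lambda_1^2t^2\Big(1+\tfrac15(\lambda_1^2+2\lambda_2^2)t^2+\cdots\Big).$$
Directly, this eigenvalue is $\mathbb E\,g_{11}e^{t(\lambda_1g_{11}+\lambda_2g_{22})}$ for $g$ uniform on $SO(3)$. The moments $\mathbb Eg_{11}^2=\frac13$, $\mathbb Eg_{11}^4=\frac15$ and $\mathbb Eg_{11}^2g_{22}^2=\frac2{15}$ give the same expansion.

## 4 The asymptotic distribution of the test statistic

For a sample $X_1,\dots,X_n$ on $V_{d,p}$, the statistic of Edelmann and Richards is
$$
E_n=\frac1{n^2}\sum_{j,k=1}^n\exp\big(2\operatorname{tr}(\Lambda X_j'X_k)\big)-{}_0F_1(\tfrac d2;\Lambda^2).
$$

**Corollary 4.1.** *Let $1\le p<d$, let $\Lambda$ be positive definite, and let the $X_j$ be independent and uniform on $V_{d,p}$. Then, as $n\to\infty$,*
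$$
nE_n\stackrel{\mathrm d}{\longrightarrow}\sum_{\kappa\ne0}\ \sum_{\beta\in\mathcal L_\kappa(\Lambda)}(\det\Lambda)^{\kappa_1}\sqrt{\gamma_\kappa W_\beta(4)}\ \chi^2_{d_\kappa m(\beta)},
$$
*where the chi-squared variables are independent.*

Indeed, by [4, Theorem 2.2], the limit is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $K_2$ on the orthogonal complement of the constants. Corollary 2.3 lists these eigenvalues.

## 5 Proofs

In Sections 5.1–5.3 we allow $1\le p\le d$, with $d\ge2$, and assume that
$$
s_1>\dots>s_p>0,\qquad s_j=0\quad(j>p). \tag{5.1}
$$
Put $\xi(u)=\sum_js_ju_j^2$.

### 5.1 A family of linear functionals

We construct $p$ functionals that obey the same integration-by-parts rules as $f\mapsto\int_{S^{d-1}}f\,\xi^n/\Gamma(n+1)$. The construction varies the contour in the classical representation of Dirichlet averages [2].

Let $f$ be an even polynomial function on $S^{d-1}$. Extend it to a homogeneous polynomial of some degree $2L\ge2$, and set
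$$
G_f(w)=\int_{\mathbb R^d}f(u)\,e^{-w|u|^2+\xi(u)}\,du,\qquad w>s_1.
$$
The monomial $\prod_ju_j^{2k_j}$ contributes $\prod_j\Gamma(k_j+\frac12)(w-s_j)^{-k_j-1/2}$, and monomials with an odd exponent contribute zero. Thus $G_f$ is a rational function times $\prod_j(w-s_j)^{-1/2}$. We continue it through the upper half-plane.

For $1\le i\le p$, let $\mathcal C_i$ be the following contour. It runs from $0$ toward $s_i$ along the real axis, passing above the smaller positive $s_j$ on small semicircles. It then circles $s_i$ once and returns along the same path. Define
$$
\ell_n^i(f)=\frac1{\Gamma(n+L+\frac d2)}\int_{\mathcal C_i}w^{n+L+d/2-1}G_f(w)\,dw. \tag{5.2}
$$
Near zero, $G_f(w)=O(w^{-L-(d-p)/2})$. Hence (5.2) is holomorphic for $\operatorname{Re}n>-p/2$. If $f$ belongs to the ideal generated by $u_1,\dots,u_p$, the bound improves by a factor $w$, and (5.2) is holomorphic for $\operatorname{Re}n>-p/2-1$.

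**Lemma 5.1.** *The value (5.2) does not depend on $L$. Let $Y$ be a tangent vector field on the sphere with odd polynomial components. For $\operatorname{Re}n>-p/2$,*
$$
\ell^i_{n-1}(\xi f)=n\,\ell^i_n(f),\qquad \ell_n^i(\operatorname{div}Y)+\ell^i_{n-1}(Y\xi)=0. \tag{5.3}
$$
*Moreover, there are constants $c_i\ne0$, independent of $f$, such that as $n\to+\infty$,*
$$
\ell_n^i(f)=\frac{c_is_i^n}{\Gamma(n+\frac{d+1}2)}\big(f(e_i)+o(1)\big). \tag{5.4}
$$

*Proof.* We have $G_{|u|^2f}=-G_f'$, and Euler's identity gives $G_{\xi f}=-wG_f'-(L+\frac d2)G_f$. Integration by parts in (5.2) now proves independence of $L$ and the first rule. The boundary terms vanish by the bounds above.

The field $Y$ is a sum of fields $f\Omega$, with $f$ even and $\Omega=u_j\partial_k-u_k\partial_j$. For these, $\operatorname{div}(f\Omega)=\Omega f$ and $G_{\Omega f}+G_{f\Omega\xi}=0$. This proves the second rule.

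Near $s_i$, the function $G_f$ has an expansion in powers $(w-s_i)^{-b}$ with $b\in\frac12+\mathbb Z$ and $b\le L+\frac12$. The coefficient for $b=L+\frac12$ is $\Gamma(L+\frac12)f(e_i)$ times a nonzero constant independent of $f$. By Watson's lemma for loop integrals, a leading term $(w-s_i)^{-b}$ contributes
$$\pm2\pi\sqrt{-1}\,\frac{s_i^{N-b}N^{b-1}}{\Gamma(b)}\,(1+o(1))$$
to the integral against $w^{N-1}$. This gives (5.4). ∎

Since $1/\Gamma(b)\ne0$ for $b\in\frac12+\mathbb Z$, the last argument also proves the following fact.

(∗) If $g$ is a nonzero rational function times $\prod_j(w-s_j)^{-1/2}$, then $\int_{\mathcal C_i}w^Ng(w)\,dw\ne0$ for all large $N$.

### 5.2 Averages of reflections

Extend $U_\kappa$ to an irreducible unitary representation $(\pi,V)$ of $O(d)$. Then $V=U_\kappa$, unless $d$ is even and $\kappa_r>0$, in which case $V$ is the sum of $U_\kappa$ and its mirror image. Thus $\dim V=d_\kappa$, and $B_0=c_d^\kappa$ on $V$.

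Let $R_u=I_d-2uu'$ for $u\in S^{d-1}$. The entries of $\pi(R_u)$ are even polynomial functions of $u$. Fix a common degree $2L$ for them, and put
$$
G(w)=G_{\pi(R_u)}(w),\qquad A_n^i=\ell^i_n(\pi(R_u)).
$$

**Lemma 5.2.** *The operators $G(w)$, $w>s_1$, are Hermitian. They commute with each other and with $SO(d-p)$.*

*Proof.* In polar coordinates, $G(w)$ is a positive constant times $\mathbb E[(w-\xi(u))^{-L-d/2}\pi(R_u)]$, with $u$ uniform on the sphere. Only mutual commutativity needs proof.

Let $u,\tilde u$ be independent and uniform, and condition on the plane that they span. Measure their angles $a,b$ from a principal axis of the restriction of $\xi$ to this plane. The conditional density is proportional to $|\sin(a-b)|^{d-2}$, and $R_uR_{\tilde u}$ is the rotation of the plane through $2(a-b)$. The map $(a,b)\mapsto(-b,-a)$ preserves this density and this rotation, and it interchanges $\xi(u)$ and $\xi(\tilde u)$. Hence $G(w)G(\tilde w)=G(\tilde w)G(w)$. ∎

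Call a joint unit eigenvector of the $G(w)$ *adapted*. Both $V$ and its $SO(d-p)$-fixed subspace have orthonormal bases of adapted vectors. If $v$ is adapted, analytic continuation in $w$ gives scalars $b_n^i$ with
$$
A_n^iv=b_n^iv,\qquad v^*A_n^i=b_n^iv^*.
$$
By (5.4), $\pi(R_{e_i})v=\varepsilon_iv$ for some $\varepsilon_i=\pm1$, and
$$
b_n^i\sim\frac{\varepsilon_ic_is_i^n}{\Gamma(n+\frac{d+1}2)},\qquad 1\le i\le p. \tag{5.5}
$$

### 5.3 The recurrence

**Proposition 5.3.** *For $1\le i\le p$ and $\operatorname{Re}n>p/2$,*
$$
\sum_{k=0}^p(-1)^kB_k(n-\tfrac k2)A^i_{n-k}=0.
$$

*Proof.* By holomorphy, it suffices to treat large real $n$. We omit the index $i$, write $T$ for the shift $n\mapsto n-1$, and put $\Psi_{jk}(n)=\ell_n(u_ju_k\pi(R_u))$. Then $\Psi_{jk}=\Psi_{kj}$ and $\sum_k\Psi_{kk}=A$.

The derivative of $\pi(R_u)$ along $e_j-u_ju$ is $2\sum_lF_{jl}u_l\pi(R_u)$, and $\operatorname{div}(e_j-u_ju)=-(d-1)u_j$. Applying (5.3) to $Y=u_k\pi(R_u)(e_j-u_ju)$ gives
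$$
\sum_l\big[(n+\tfrac d2-s_jT)\delta_{jl}-F_{jl}\big]\Psi_{lk}=\tfrac12\delta_{jk}A. \tag{5.6}
$$

We eliminate $\Psi$ by the exterior calculus used for Capelli identities in [11, 12]. Let $\theta_1,\dots,\theta_d$ be anticommuting variables, and put
$$
\omega_l(a)=\theta_l(n+\tfrac d2-a-s_lT)-\sum_j\theta_jF_{jl},\qquad\Theta=\sum_{j,l}\theta_j\theta_lF_{jl}.
$$
The relations $[n,T]=T$ and
$$[F_{hj},F_{kl}]=\delta_{jk}F_{hl}+\delta_{hl}F_{jk}-\delta_{jl}F_{hk}-\delta_{hk}F_{jl}$$
imply
$$
\omega_j(a+1)\omega_l(a)+\omega_l(a+1)\omega_j(a)=-\delta_{jl}\Theta. \tag{5.7}
$$
Equation (5.6) gives $\sum_l\omega_l(0)\Psi_{lk}=\frac12\theta_kA$. For a permutation $\tau$, set $k=\tau(d)$ and multiply on the left by
$$\operatorname{sgn}\tau\ \omega_{\tau(1)}(d-1)\cdots\omega_{\tau(d-1)}(1).$$
Then sum over $\tau$. By (5.7), products with distinct indices are alternating in those indices.

For $l\ne k$, move the index $l$ to position $d-1$. The last two factors become $\omega_l(1)\omega_l(0)=-\Theta/2$, so the coefficient of $\Psi_{lk}$ is antisymmetric in $(l,k)$. These terms therefore cancel. The terms $\Psi_{kk}$ all have the same coefficient, which is $1/d$ times the full alternating sum. Since $\omega_k(0)-\frac d2\theta_k=\omega_k(\frac d2)$, we obtain
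$$
\sum_\tau\operatorname{sgn}\tau\ \omega_{\tau(1)}(d-1)\cdots\omega_{\tau(d-1)}(1)\,\omega_{\tau(d)}(\tfrac d2)\,A=0. \tag{5.8}
$$

To expand (5.8) in powers of $T$, introduce further anticommuting variables $\bar\theta_j$, and put
$$
Z(a)=\sum_{j,l}\theta_j\bar\theta_l\big((n+a)\delta_{jl}-F_{jl}\big),\qquad \widehat T=\sum_js_j\theta_j\bar\theta_jT.
$$
Then $\widehat TZ(a)=Z(a-1)\widehat T$, and (5.8) reads
$$
\big(Z(1-\tfrac d2)-\widehat T\big)\cdots\big(Z(\tfrac d2-1)-\widehat T\big)\big(Z(0)-\widehat T\big)A=0.
$$
Let $\Pi_m=Z(1-\frac d2)\cdots Z(m-\frac d2)$. By induction, the product of the first $m\le d-1$ factors is $\sum_k\binom mk\Pi_{m-k}(-\widehat T)^k$. In the full product, the coefficient of $(-\widehat T)^d$ is $1$. For $k<d$, the coefficient of $(-\widehat T)^k$ is
$$
\Pi_{d-k-1}\Big[\tbinom{d-1}kZ(-k)+\tbinom{d-1}{k-1}Z(\tfrac d2-k)\Big]=\tbinom dk\Pi_{d-k-1}Z(-\tfrac k2).
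$$
The shifts on the right are exactly those in the definition of $C_{I^c}(n-\frac k2)$ for $|I|=k$. Also,
$$\widehat T^k=k!\sum_{|I|=k}\prod_{j\in I}(s_j\theta_j\bar\theta_j)\,T^k.$$
The coefficient of $\prod_j\theta_j\bar\theta_j$ in the full product is therefore $d!\sum_k(-1)^kB_k(n-\frac k2)T^k$. ∎

**Corollary 5.4.** *Every adapted vector is a joint eigenvector of the $B_k(\nu)$. The $B_k(\nu)$ commute for all $s\in\mathbb R^d$.*

*Proof.* For adapted $v$, we have $\sum_k(-1)^kb^i_{n-k}B_k(n-\frac k2)v=0$ for $1\le i\le p$. By (5.5) and the Vandermonde determinant, the matrix $[b^i_{n-k}]_{i,k=1}^p$ is invertible for large $n$. Since $B_0$ is scalar, $B_k(n-\frac k2)v\in\mathbb Cv$ for large $n$, and hence for all $n$. This proves commutativity under (5.1). Taking $p=d$ gives an open set of values of $s$, and the commutators are polynomials in $s$. ∎

### 5.4 The differential identity

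Now assume $p<d$, (2.2) and (5.1). Let $J=\operatorname{diag}(\lambda_1,\dots,\lambda_p,0,\dots,0)$, and define
$$
Q_k(t)=\int_{SO(d)}\sigma_k(Jg)\,e^{t\operatorname{tr}(Jg)}\pi(g)\,dg,\qquad \mathbf y_i(z)=\sum_{m\ge0}A^i_{d/2-p+m}\frac{z^m}{m!}.
$$
The coefficients of $\mathbf y_i$ exist because $d/2-p>-p/2$, and $\mathbf y_i$ is entire by (5.4). Write $Q=Q_0$, so that $Q_1=dQ/dt$.

**Proposition 5.5.** *For $1\le i\le p$ and $t\ne0$,*
$$
\sum_{k=0}^p(-t)^{-k}\,\mathbf y_i^{(p-k)}(t^2)\,Q_k(t)=0. \tag{5.9}
$$

*Proof.* We compare Laurent coefficients in $t$. Each coefficient involves only polynomials in $u$ of bounded degree, so the functionals commute with integration over the group.

In $\pi(R_u)Q_k(t)$, substitute $h=R_ug$ and put $M=hJ$. Then $M$ has rank $p$, $|Mu|^2=\xi(u)$, and $Jg$ is conjugate to $MR_u$. The left side of (5.9) becomes the integral of $e^{t\operatorname{tr}M}\Upsilon(t)\pi(h)$ over the other component of $O(d)$, where
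$$
\Upsilon(t)=\sum_{k=0}^p\sum_{m\ge0}(-t)^{-k}\frac{t^{2m}}{m!}\,\ell^i_{d/2-k+m}\big(\sigma_k(MR_u)e^{-2tu'Mu}\big).
$$
We show that $\Upsilon=0$ for each $h$.

Introduce a variable $\zeta$, and write $\langle f\zeta^j\rangle=\ell^i_{d/2-j}(f)$. For functions $F$ and vector fields $Y$ of degree at most $p$ in $\zeta$, the rules (5.3) become
$$
\big\langle(\zeta\partial_\zeta-\tfrac d2+\zeta\xi)F\big\rangle=0,\qquad\big\langle\operatorname{div}Y+\zeta\,Y\xi\big\rangle=0. \tag{5.10}
$$
Terms of degree $p+1$ in these brackets lie in the ideal generated by $u_1,\dots,u_p$, so the brackets are defined. Put
$$
X=I_d-\frac\zeta tM,\qquad\Delta=\det X,\qquad\rho=u'X^{-1}u,\qquad E=e^{t^2/\zeta-2tu'Mu},
$$
$$
\Phi=\zeta\xi-2tu'Mu+\frac{t^2}\zeta=\frac{t^2}\zeta|Xu|^2.
$$
Since $M$ has rank $p$, both $\Delta$ and $\Delta X^{-1}$ are polynomials of degree at most $p$ in $\zeta$. The rank-one determinant formula gives $\det(I_d-\zeta MR_u/t)=\Delta(2\rho-1)$. Thus
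$$\Upsilon=\langle F_0\rangle,\qquad F_0=\Delta(2\rho-1)E.$$

Apply the first rule in (5.10) to $F=\Delta E$. Since $\zeta\partial_\zeta\Delta=\Delta(d-\operatorname{tr}X^{-1})$, we get
$$
\Big\langle\Delta E\Big(\frac d2-\operatorname{tr}X^{-1}+\Phi-\frac{2t^2}\zeta u'Xu\Big)\Big\rangle=0.
$$
Apply the second rule to $Y=\Delta E\,(X^{-1}u-\rho u)$. The field $X^{-1}u-\rho u$ has divergence $\operatorname{tr}X^{-1}-d\rho$, and $(X^{-1}u)'X'Xu=u'Xu$. Hence
$$
\Big\langle\Delta E\Big(\operatorname{tr}X^{-1}-d\rho+\frac{2t^2}\zeta u'Xu-2\rho\Phi\Big)\Big\rangle=0.
$$
Adding these two identities gives $\langle(\frac d2+\Phi)F_0\rangle=0$.

The factor $\Delta(2\rho-1)$ depends on $t$ and $\zeta$ only through $\zeta/t$. Therefore $(t\partial_t+\zeta\partial_\zeta)F_0=(\Phi-\zeta\xi)F_0$. Using the first rule once more,
$$
t\frac{d\Upsilon}{dt}=\big\langle(\Phi-\tfrac d2)F_0\big\rangle=-d\,\Upsilon.
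$$
So $\Upsilon$ is a multiple of $t^{-d}$. But $\Upsilon$ contains no power of $t$ below $t^{-p}$, and $p<d$. Hence $\Upsilon=0$. ∎

### 5.5 Proof of Theorem 2.1

Commutativity is Corollary 5.4. If $v$ is $H$-fixed, then $K_t$ maps the function $v_1^*\pi(g)v$ to $v_1^*\pi(g)Q(t)v$. We must therefore diagonalize $Q(t)$ on the fixed subspace $V^H$. Its eigenvalues there are positive for $t>0$, since the kernel of $K_t$ is a constant multiple of a nondegenerate Gaussian kernel.

Suppose first that the $\lambda_j$ are distinct. Let $v\in V^H$ be adapted, with joint eigenvalue $\beta$. By Proposition 5.3, the sequences $a^i_m=b^i_{d/2-p+m}$ solve (2.3). Let $W$ be the Wronskian of the functions $\tilde y_i(z)=\sum_ma_m^iz^m/m!$, and let
$$D(m)=\det[a^i_{m+j-1}]_{i,j=1}^p.$$
Then $W=D(\kappa_1)W_\beta$. A subscript $0$ denotes the same quantities for the trivial representation, and $q_0(t)=\int e^{t\operatorname{tr}(Jg)}dg$.

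*Step 1: behavior at infinity.* We use the Bessel asymptotics
$$\sum_m\frac{x^m}{m!\,\Gamma(m+b)}\sim\frac{x^{1/4-b/2}e^{2\sqrt x}}{2\sqrt\pi},\qquad x\to+\infty.$$
An entire series whose coefficients are asymptotic to those of a series with positive coefficients is asymptotic to that series on the positive axis. Thus (5.5) gives
$$\tilde y_i^{(j)}(z)\sim\varepsilon_ih_i(z)(s_i/z)^{j/2},$$
where $h_i\ne0$ does not depend on $j$, $\pi$ or $v$. The Vandermonde determinants in the $\sqrt{s_i}$ and in the $s_i$ are nonzero. Hence $W(z)\neq0$ for large $z$ and, with $\varepsilon=\varepsilon_1\cdots\varepsilon_p$,
$$
\lim_{z\to\infty}\frac{W(z)}{W_0(z)}=\varepsilon=\lim_{m\to\infty}\frac{D(m)}{D_0(m)}. \tag{5.11}
$$

*Step 2: the eigenvalue.* Multiply (5.9) on the left by $v^*$. This gives the $p$ equations
$$\sum_k(-t)^{-k}\tilde y_i^{(p-k)}(t^2)\,v^*Q_k(t)=0.$$
By Cramer's rule, for large $t$,
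$$
\frac{d}{dt}\,v^*Q(t)=t\,\frac{W'(t^2)}{W(t^2)}\,v^*Q(t).
$$
So $v^*Q(t)$ is $W(t^2)^{1/2}$ times a constant row vector.

As $t\to\infty$, the probability measure $e^{t\operatorname{tr}(Jg)}dg/q_0(t)$ concentrates on $H$, which is the set of maximizers of $\operatorname{tr}(Jg)$. Hence $v^*Q(t)/q_0(t)\to v^*$, and the constant row vector is a multiple of $v^*$. Consequently,
$$v^*Q(t)=q(t)v^*,\qquad q(t)^2=\text{const}\cdot W(t^2),\qquad q(t)/q_0(t)\to1.$$
The first two identities extend to all $t$ by analyticity.

For the trivial representation, evaluation at $t=0$ gives $q_0(t)^2=W_0(t^2)/D_0(0)$. By (5.11), it follows that
$$
q(t)^2=\frac{\varepsilon W(t^2)}{D_0(0)}=\frac{\varepsilon D(\kappa_1)}{D_0(\kappa_1)}\cdot\frac{D_0(\kappa_1)}{D_0(0)}\cdot W_\beta(t^2).
$$

*Step 3: the constant.* The recurrence (2.3) implies
$$
c_d^\kappa(m+\tfrac d2)\,D(m+1)=(\det\Lambda)^2c^0_{d-p}(m+\tfrac{d-p}2)\,D(m).
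$$
Since $c_N^0(m+\frac N2)=(m+\frac N2)(m+1)_{N-1}$,
$$
\frac{D_0(\kappa_1)}{D_0(0)}=(\det\Lambda)^{2\kappa_1}\frac{(\frac{d-p}2)_{\kappa_1}}{(\frac d2)_{\kappa_1}\prod_{j=1}^p(d-j)_{\kappa_1}}.
$$
Using the second limit in (5.11), we also obtain
$$
\frac{\varepsilon D(\kappa_1)}{D_0(\kappa_1)}=\prod_{m\ge\kappa_1}\prod_{j=1}^p\frac{(m+j-\kappa_j)(m+d-j+\kappa_j)}{(m+j)(m+d-j)}
=\prod_{j=1}^p\frac{\Gamma(\kappa_1+j)\,\Gamma(\kappa_1+d-j)}{\Gamma(\kappa_1+j-\kappa_j)\,\Gamma(\kappa_1+d-j+\kappa_j)}.
$$
The product of these two expressions is $(\det\Lambda)^{2\kappa_1}\gamma_\kappa$. This proves (2.4) on an orthonormal basis of $V^H$. Since the eigenvalue depends only on $\beta$, the formula holds on each joint eigenspace of the $B_k$ in $V^H$.

*Step 4: repeated eigenvalues of $\Lambda$.* Approximate $\Lambda$ by matrices with distinct positive eigenvalues. Along a subsequence, the orthonormal bases above converge to a joint eigenbasis for the limiting $B_k$ and $Q(t)$. Each Taylor coefficient of $W_\beta$ is continuous in $\beta$ while $\det\Lambda\ne0$. Hence the square of (2.4) passes to the limit coefficient by coefficient. ∎

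### 5.6 Proof of Theorem 2.2

Put $l_j=\kappa_j+\frac d2-j$ and $\mathcal N=(\frac d2+\mathbb Z)\cap[-l_1,l_1]$. The zeros of $\beta_0$ in $\frac d2+\mathbb Z$ form the set $\mathcal Z=\{\pm l_1,\dots,\pm l_r\}\subseteq\mathcal N$.

A solution of (2.5) that vanishes for very negative $n$ vanishes for all $n<-l_1$. Every solution of the equations indexed by $\mathcal N$ extends uniquely to larger $n$. After reversing the order of the columns and changing the signs of rows, these equations have the matrix
$$
\Sigma_{ab}=(-1)^{b-d/2}\,\beta_{a+b}\big(\tfrac{a-b}2\big),\qquad a,b\in\mathcal N, \tag{5.12}
$$
where $\beta_k=0$ for $k\notin\{0,\dots,d\}$. By (L.1), $\Sigma$ is symmetric. Condition (L.2) says that its corank is at least $d-1$, which is a closed condition.

*Step 1: every joint eigenvalue is a Lamé system.* Property (L.1) follows from (2.1). For (L.2), first assume (5.1) with $p=d$, and let $v$ be adapted. In the differences $b_n^i-b_n^d$, $1\le i<d$, the parts of the contours near zero cancel. Each difference is therefore an entire function of $n$ divided by $\Gamma(n+L+\frac d2)$. It satisfies (2.5) for all $n$, by analytic continuation, and it vanishes at all sufficiently negative $n\in\frac d2+\mathbb Z$. The $d-1$ differences are independent by (5.5).

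It follows that every minor of (5.12) of order $|\mathcal N|-d+2$ vanishes when the commuting operators $B_k$ are substituted for the $\beta_k$. This is a polynomial identity in $s$, so it holds for all $s$.

*Step 2: the joint spectrum is simple for some $s$.* Continue to assume (5.1) with $p=d$. Let $\mathcal D$ be the group of diagonal matrices in $SO(d)$. It commutes with every $C_I$.

We first show that $\mathcal D$ acts by a single character on each joint eigenspace of the $B_k$. Let $v,\tilde v$ be adapted vectors with the same $\beta$, and let $g(w),\tilde g(w)$ be their eigenvalues for $G(w)$. For large $n$, the sequences $b^1,\dots,b^d$ span the solutions of (2.5). Comparing growth rates in (5.5) gives $\tilde b^d=cb^d$ with $c=\pm1$. By (∗), $\tilde g=cg$, and so $\tilde\varepsilon_i=c\varepsilon_i$ for all $i$. The elements of $\mathcal D$ are products of an even number of the $R_{e_i}$, which proves the claim.

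Now take $s_j=\delta^j$ and let $\delta\downarrow0$. Then
$$B_k/(s_1\cdots s_k)\longrightarrow C_{\{k+1,\dots,d\}}.$$
Decompose $U_\kappa$ into Gelfand–Tsetlin lines for the chain of groups $SO(N)$ acting on the last $N$ coordinates. A joint eigenspace of the limiting operators is spanned by lines whose patterns differ only in the signs of the last entries of the rows with even $N<d$.

An element of $\mathcal D$ permutes these lines. It changes the sign in row $N$ exactly when the product of its last $N$ diagonal entries is $-1$. These products can be prescribed independently, so the action on the lines in one eigenspace is transitive. The eigenspace is thus a cyclic module for the abelian group $\mathcal D$, and it contains each character at most once.

For small $\delta$, the $B_k$ therefore have simple joint spectrum on each $\mathcal D$-isotypic subspace of $U_\kappa$. By the claim, they have simple joint spectrum on $U_\kappa$. The same then holds for all $s$ outside a proper algebraic subset.

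*Step 3: homogeneous equations.* Give weight $k$ to every coefficient of $\beta_k$, for $k\ge1$. The principal block of $\Sigma$ on $\mathcal N\setminus\mathcal Z$ is anti-triangular, with nonzero constants on its anti-diagonal. Its Schur complement $\widetilde\Sigma$ is a symmetric matrix indexed by $\mathcal Z$, with the same corank as $\Sigma$. The entry $\widetilde\Sigma_{ab}$ is a homogeneous polynomial of weight $a+b$, and it is zero when $a+b\le0$. There are two cases.

- **(A)** If $d$ is odd or $\kappa_r=0$, then $|\mathcal Z|=d-1$. Condition (L.2) is the system $\widetilde\Sigma_{ab}=0$, for $a\ge b$ and $a+b>0$.
- **(B)** Otherwise $|\mathcal Z|=d$, and (L.2) says that $\widetilde\Sigma$ has rank at most one. Introduce unknowns $x_a$ of weight $a$ for the positive $a\in\mathcal Z$, and put $x_a=0$ for $a<0$. Then (L.2) is solvability of the system $\widetilde\Sigma_{ab}=x_ax_b$, for $a\ge b$ and $a+b>0$.

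Regard the leading coefficients $\sigma_1,\dots,\sigma_d$ as parameters. The remaining coefficients give $\lfloor(d-k)/2\rfloor$ unknowns of weight $k$. In both cases, the number of equations equals the number of unknowns.

When all the parameters vanish, the only solution is zero. Otherwise, let $k\ge1$ be maximal with $\beta_k\ne0$, so that $\deg\beta_k\le d-k-2$. A solution of (2.5) that vanishes at $k$ consecutive large indices vanishes at all later indices. By (L.2), there are therefore at least $d-1-k$ independent solutions of finite support. We may choose them with distinct largest indices $n^*$. For each of them, the equation at $n=n^*+k$ gives $\beta_k(n^*+\frac k2)=0$. Thus $\beta_k$ has too many zeros, a contradiction. So all $\beta_k$ with $k\ge1$ vanish, and then so do the $x_a$.

*Step 4: the count.* By Step 3, the equations and the parameters together form a homogeneous system of parameters in a polynomial ring. The quotient by the equations is therefore a finite free module over $\mathbb C[\sigma_1,\dots,\sigma_d]$. By the weighted Bézout theorem, its rank is the product of the weights of the equations divided by the product of the weights of the unknowns.

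For $\kappa=0$, there are exactly $\lfloor(d-k)/2\rfloor$ equations of weight $k$, so the rank is one. In case (A), the product of the weights of the equations is
$$
2^r\prod_il_i\prod_{i<j}(l_i^2-l_j^2)\quad(d\text{ odd}),\qquad 2^{r-1}\prod_{i<j}(l_i^2-l_j^2)\quad(d\text{ even}).
$$
In case (B), that product divided by the weights of the $x_a$ is $2^r\prod_{i<j}(l_i^2-l_j^2)$. By Weyl's dimension formula, the rank is $\dim U_\kappa$ in case (A) and $2\dim U_\kappa$ in case (B).

In case (B), each Lamé system accounts for at least two solutions, counted with multiplicity. If $x\ne0$, they are $x$ and $-x$. If $x=0$, the Jacobian of the system is singular. In both cases, then, there are at most $\dim U_\kappa$ Lamé systems.

For generic $s$, Steps 1 and 2 supply this many systems, so every Lamé system is a joint eigenvalue. For arbitrary real $s$, freeness shows that every solution is a limit of solutions at nearby generic real points. The joint eigenvalues of commuting Hermitian matrices vary continuously, with their multiplicities. This proves the remaining assertions. ∎

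### 5.7 Proof of Corollary 2.3

Under (2.2), $B_p=(\det\Lambda)^2C_{\{p+1,\dots,d\}}$. A joint eigenvector is therefore $H$-fixed exactly when $\beta_p=(\det\Lambda)^2c^0_{d-p}$. By the Peter–Weyl theorem, $K_t$ is the direct sum, over the irreducible representations $U$ of $SO(d)$, of $\dim U$ copies of $Q(t)|_{U^H}$. Conjugation by $R_{e_d}$ fixes $J$, so a representation and its mirror image give the same eigenvalues. Theorems 2.1 and 2.2 now give the result. ∎

## 6 Discussion and outlook

The Bessel function formula on the hypersphere extends to all connected Stiefel manifolds once it is squared. For each weight $\kappa$, one solves a finite algebraic problem that does not involve $t$. Each eigenvalue is then given, for all $t>0$, by a scalar recurrence and a $p\times p$ determinant. No integration over the manifold and no zonal polynomials are required.

We have not treated the disconnected manifold $V_{d,d}=O(d)$. There the term $t^{-d}$ in the proof of Proposition 5.5 need not vanish, so the identity requires a correction. We have also not studied the numerical stability of the recurrence, or the limiting distribution of the test statistic under non-uniform Fisher–Bingham hypotheses.
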